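# Sphere Packing Numbers for Sets of Bounded Vapnik–Chervonenkis Dimension and Turán's Hypergraph Problem

Claude

*Autonomous unpublished manuscript*

Haussler proved that an $\varepsilon$-separated subset of $\{0,1\}^n$ with Vapnik–Chervonenkis dimension $d$ has at most $e(d+1)(2e/\varepsilon)^d$ elements. For each $d$ and all sufficiently small $\varepsilon$, we construct such a set with at least $\frac17(d+1)(2/\varepsilon)^d$ elements. Hence the constant $2e$ cannot be reduced below $2$, and with the constant $2$ a factor linear in $d$ is necessary. The construction uses Turán systems. For sets closed under intersection we prove the upper bound $(d+1)(1+2/\varepsilon)^d$. For these sets, and for sets of vectors of bounded weight, we determine the asymptotics as $n\to\infty$ of the largest packing with Hamming distance $k$, for every fixed $k$ and infinitely many $d$.

## 1. STATEMENT OF RESULTS

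We identify a vector in $\{0,1\}^n$ with the set of indices at which it equals 1, and call the size of this set its *weight*. A set $U$ of indices is *shattered* by $V\subseteq\{0,1\}^n$ if every subset of $U$ has the form $v\cap U$ with $v\in V$. The *Vapnik–Chervonenkis (VC) dimension* of $V$ is the largest size of a shattered set. Vectors are *$\varepsilon$-separated* if every two of them differ on at least $\varepsilon n$ indices, and $\mathcal M(\varepsilon,V)$ is the largest size of an $\varepsilon$-separated subset of $V$. Throughout, $d$ and $k$ are positive integers and

$$r=\lceil k/2\rceil .$$

If $V$ has VC dimension $d$, then $|V|\le\sum_{j\le d}\binom nj$ by the Sauer/VC lemma [Sau72, VC71]. Haussler [Hau95] proved that for $\varepsilon=k/n$,

$$\mathcal M(\varepsilon,V)\le e(d+1)\left(\frac{2e}{\varepsilon}\right)^d. \tag{1}$$

He gave an example with $\mathcal M(k/n,V)\ge (n/(2e(k+d)))^d$, and asked for the best constant between $1/(2e)$ and $2e$. Further lower bounds were obtained in work on nearly orthogonal vectors [GKM12], and for $d$ and $k$ proportional to $n$ [HWS18].

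For large $n$, the best lower bound we know from earlier results comes from designs. By Rödl's theorem [Röd85] there is a family of

$$(1-o(1))\binom nd\Big/\binom{r+d-1}{d} \tag{2}$$

sets of size $r+d-1$, no two of which share $d$ indices. It has minimum distance at least $k$ and VC dimension at most $d$. When $k$ is large and $n$ is much larger, (2) is about $(2/\varepsilon)^d$. The hyperplanes of a $d$-dimensional projective space over a large finite field give the same value. Moreover, (2) is asymptotically optimal inside every set that meets the Sauer/VC bound (see Section 3.1). One might therefore expect $(2/\varepsilon)^d$ to be the right bound. We show that it is too small by a factor of order at least $d$.

A *Turán system* on a set $X$ is a family of $d$-subsets of $X$ such that every $(d+1)$-subset of $X$ contains one of them. Let $\tau(r,d)$ be the least size of a Turán system on $r+d$ points. We call $V$ *intersection-closed* if $u\cap v\in V$ whenever $u,v\in V$.

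**THEOREM 1.** *Fix $d$ and $k$, and let $n\to\infty$. There is a set $V\subseteq\{0,1\}^n$ of VC dimension $d$ with*

$$\mathcal M(k/n,V)\ge(1-o(1))\frac{\binom nd}{\tau(r,d)} .$$

*This set is intersection-closed, and its vectors have weight at most $r+d$.*

Determining $\tau(r,d)$ is Turán's hypergraph problem, which is open for $d\ge3$. It is known that

$$\frac1{d+1}\binom{r+d}{d}\le\tau(r,d)\le\frac{6.239}{d+1}\binom{r+d}{d}. \tag{3}$$

The first inequality holds because a $d$-set lies in exactly $r$ of the $(d+1)$-sets. The second is a theorem of Pikhurko [Pik25], whose constant has since been improved [GKPW26]. The ratio $\tau(r,d)/\binom{r+d}{d}$ is nondecreasing in $r$ [KNS64], and we write $t_d$ for its limit.

**COROLLARY 1.** *For every $d$, every $\eta>0$ and every sufficiently small $\varepsilon$, there are an $n$ and a set $V\subseteq\{0,1\}^n$ of VC dimension $d$ with*

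$$\mathcal M(\varepsilon,V)\ge\frac{1-\eta}{t_d}\left(\frac2\varepsilon\right)^d .$$

*In particular, for every $d$ and every sufficiently small $\varepsilon$ one can have $\mathcal M(\varepsilon,V)\ge\frac17(d+1)(2/\varepsilon)^d$.*

Thus, up to an absolute constant factor, the most one can hope to do with (1) is to delete the $e$ inside the power. For intersection-closed sets this can be done, apart from lower order terms. Such sets include both Haussler's example and ours.

**THEOREM 2.** *If $V\subseteq\{0,1\}^n$ is intersection-closed and has VC dimension at most $d$, and $\varepsilon=k/n$, then*

$$\mathcal M(\varepsilon,V)\le\sum_{j=0}^d\binom nj\frac{\binom{d+1}{j}}{\binom{r+d}{j}}\le(d+1)\left(1+\frac2\varepsilon\right)^d .$$

For $k=1$ the first bound is exactly the Sauer/VC bound. Its leading term remains valid without closure under intersection, provided that the weights are bounded.

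**THEOREM 3.** *Fix $d$, $k$ and $w$, and let $n\to\infty$. If $V\subseteq\{0,1\}^n$ has VC dimension at most $d$ and its vectors have weight at most $w$, then*

$$\mathcal M(k/n,V)\le(1+o(1))\,(d+1)\binom nd\Big/\binom{r+d}{d}. \tag{4}$$

*If in addition $d=2$ or $w\le r+d$, then $\mathcal M(k/n,V)\le(1+o(1))\binom nd/\tau(r,d)$.*

Complementing an index changes neither distances nor the VC dimension, so (4) also applies to every set of bounded Hamming diameter. By the last assertion and Theorem 1, finding the asymptotic packing numbers for weight at most $r+d$ is equivalent to finding $\tau(r,d)$. For $d=2$ and any fixed $w\ge r+2$, the largest packing has size asymptotic to $\binom n2/\lfloor (r+1)^2/4\rfloor$. For large $k$ this is about $8/\varepsilon^2$, twice what a projective plane gives.

By (3), Theorem 1 is within a factor $6.239$ of (4) for all $k$ and $d$. Often there is no gap. Taking complements shows that $\tau(r,d)$ is the least number of $r$-sets covering all $(r-1)$-subsets of $r+d$ points. So the first inequality in (3) is an equality exactly when there is a Steiner system $S(r-1,r,r+d)$, which is a family of $r$-sets covering each $(r-1)$-set once.

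**COROLLARY 2.** *Fix $d$ and $k$, and suppose that a Steiner system $S(r-1,r,r+d)$ exists. Then the maximum of $\mathcal M(k/n,V)$ over intersection-closed sets $V$ of VC dimension $d$ is*

$$(1+o(1))\,(d+1)\binom nd\Big/\binom{r+d}{d}\qquad(n\to\infty).$$

*The same holds for the maximum over sets of VC dimension $d$ and weight at most $w$, for any fixed $w\ge r+d$.*

The hypothesis holds for $k=3,4$ when $d$ is even, and for $5\le k\le8$ when $d\equiv0,4\pmod 6$ (Steiner triple and quadruple systems; see [Han60]). For every $k$ it holds for infinitely many $d$ [Kee14]. For fixed $k$ and $d\to\infty$ through all integers, the ratio between the constants in Theorem 1 and in (4) tends to 1 by [Röd85].

The lower bounds above limit any improvement of (1). The upper bounds need the stated hypotheses on $V$, and we do not decide whether they hold for all sets of VC dimension $d$.

## 2. PROOFS OF THE RESULTS

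The construction gives each vector a Turán system of $d$-subsets that lie in no other vector. Packing such private subsets is the method used by Frankl and Füredi for cover-free families, and the following lemma is theirs.

**LEMMA 1** [FF87]. *Let $H$ be a family of $h\ge1$ subsets of size $d$ of a set of size $r+d$. As $n\to\infty$, there is a family $W$ of $(1-o(1))\binom nd/h$ subsets of $\{1,\dots,n\}$, each of size $r+d$, with the following properties.*

1. *Two members of $W$ share at most $d$ indices.*
2. *Each $v\in W$ carries a copy of $H$, none of whose sets lies in another member of $W$.*

We include a short derivation from two standard results. The first is Rödl's theorem [Röd85]: for fixed $a\ge b$ there are $(1-o(1))\binom nb/\binom ab$ subsets of size $a$ of an $n$-set, no two sharing $b$ points. The second is from [PS89, Kah96]: for fixed $h$ and $\eta>0$ and sufficiently large $D$, if an $h$-uniform hypergraph has maximum degree at most $D$ and any two edges share at most one vertex, then its edges can be partitioned into at most $(1+\eta)D$ matchings. For $h=1$ this is trivial, even with repeated edges.

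*Proof.* Fix $0<\eta<1$ and put $q=\binom{r+d}{d}$. By Rödl's theorem there is a family $\mathcal P$ of $(r+d)$-sets, which we call blocks, such that two blocks share at most $d$ indices and

$$|\mathcal P|=(1-o(1))\frac{\binom n{d+1}}{\binom{r+d}{d+1}}=(1-o(1))\frac{n}{rq}\binom nd .$$

Color each $d$-set of indices red with probability $1-\eta$, independently. Keep a block if its red subsets form a copy of $H$. Each block is kept with the same probability $p>0$, which does not depend on $n$.

The blocks through a $d$-set $A$ are disjoint outside $A$, so there are at most $n/r$ of them. Hence each block shares a $d$-subset with only $O(n)$ others, and the number of kept blocks has variance $O(n|\mathcal P|)=o(|\mathcal P|^2)$. With probability $1-o(1)$, at least $(1-\eta)p|\mathcal P|$ blocks are kept.

By symmetry, a given block through $A$ is kept and has $A$ red with probability $ph/q$. Conditional on $A$ being red, the blocks through $A$ are kept independently, since they have no other $d$-subset in common. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every red set lies in at most

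$$D=\frac{1+\eta}{1-\eta}\cdot\frac{nph}{rq}$$

kept blocks.

Fix a coloring with both properties. Form the hypergraph whose vertices are the red sets, with one edge for each kept block, consisting of its $h$ red subsets. Two edges share at most one vertex. For large $n$ there is therefore a matching of size at least

$$\frac{(1-\eta)p|\mathcal P|}{(1+\eta)D}=(1-o(1))\left(\frac{1-\eta}{1+\eta}\right)^2\frac{\binom nd}{h}.$$

The corresponding blocks have properties 1 and 2, and $\eta$ is arbitrary. ∎

*Proof of Theorem 1.* Apply Lemma 1 to a Turán system $H$ of size $\tau(r,d)$. Two members of $W$ differ on at least $2r\ge k$ indices. Let $V$ consist of all intersections of one or more members of $W$. Then $V$ is intersection-closed, its weights are at most $r+d$, and $\mathcal M(k/n,V)\ge|W|$.

Suppose that $V$ shatters a set $U$ of size $d+1$. Then $U\subseteq v$ for some $v\in W$, and $U$ contains a set $A$ from the copy of $H$ on $v$. The only member of $W$ containing $A$ is $v$, so the only member of $V$ containing $A$ is $v$. Thus no member of $V$ meets $U$ in exactly $A$, a contradiction. The VC dimension is therefore at most $d$. For large $n$ it equals $d$ by the Sauer/VC lemma, since $|V|$ has order $n^d$. ∎

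*Proof of Corollary 1.* Fix $r$, take $k=2r$, and put $n=\lfloor 2r/\varepsilon\rfloor$, so that $k/n\ge\varepsilon$. Since $\tau(r,d)\le t_d\binom{r+d}{d}\le t_d(r+d)^d/d!$, Theorem 1 gives, as $\varepsilon\to0$,

$$\mathcal M(\varepsilon,V)\ge\frac{1-o(1)}{t_d}\left(\frac r{r+d}\right)^d\left(\frac2\varepsilon\right)^d .$$

Choosing $r$ large proves the first assertion. The second follows from $t_d\le6.239/(d+1)$. ∎

We turn to the upper bounds. The aim is to assign many small sets of indices to each vector of a packing, with no set assigned twice. When a vector has large weight, its assigned sets need not form a Turán system, but they will have the following weaker property.

Let $X$ be a finite set and let $H$ be a family of subsets of $X$ of size at most $d$. We say that $H$ has the *$r$-exchange property* if there is a real function $\varphi$ on the subsets of $X$, nondecreasing under inclusion, such that

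- **(E1)** every $U\subseteq X$ with $|U|\le d+1$ has a subset $B$ with $|B|\le d$ and $\varphi(B)=\varphi(U)$, and
- **(E2)** for every $B\subseteq X$ with $|B|\le d$ and $B\notin H$, there are at least $r$ points $y\in X$ with $\varphi(B\cup\{y\})>\varphi(B)$.

The next lemma extends the first inequality of (3) to such families, however large $X$ may be. Its proof uses linear forms in general position, a device familiar from work on weak saturation [Alo85, Kal85].

**LEMMA 2.** *If $H$ has the $r$-exchange property, then*

$$\sum_{A\in H}\binom{d+1}{|A|}\Big/\binom{r+d}{|A|}\ \ge\ 1 .$$

*Proof.* This is clear if $\emptyset\in H$. Otherwise (E2) gives $|X|\ge r$. For each $x\in X$ choose a real linear form $\ell_x$ in $r$ variables, so that any $r$ of these forms are linearly independent. Write $\ell_A=\prod_{x\in A}\ell_x$. Let $P_j$ be the space of homogeneous polynomials of degree $j$, which has dimension $\binom{r+j-1}{r-1}$, and let

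$$L=\sum_{A\in H}\ell_A\,P_{d+1-|A|}\subseteq P_{d+1}.$$

We show that $L=P_{d+1}$. The products $\ell_{x_1}\cdots\ell_{x_{d+1}}$, with repetitions allowed, span $P_{d+1}$. Suppose that some of them lie outside $L$. Among these choose one, $f$, whose support $U=\{x_1,\dots,x_{d+1}\}$ has the largest value of $\varphi$.

Take $B\subseteq U$ as in (E1). Then $f=\ell_B\,g$, where $g$ is homogeneous of positive degree. Since $f\notin L$, we have $B\notin H$. Let $y_1,\dots,y_r$ be given by (E2). The forms $\ell_{y_1},\dots,\ell_{y_r}$ are a basis of $P_1$, so $g$ can be expanded as a homogeneous polynomial in them. This expresses $f$ as a linear combination of products whose supports each contain some $B\cup\{y_i\}$. On each of these supports $\varphi$ exceeds $\varphi(B)=\varphi(U)$. All these products therefore lie in $L$, and so does $f$, a contradiction.

Comparing dimensions gives

$$\sum_{A\in H}\binom{r+d-|A|}{r-1}\ge\binom{r+d}{r-1}.$$

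The lemma follows from the identity $\binom{r+d-j}{r-1}/\binom{r+d}{r-1}=\binom{d+1}{j}/\binom{r+d}{j}$. ∎

In two cases the Turán number itself is a lower bound.

**LEMMA 3.** *Suppose that $H$ has the $r$-exchange property and that all its members have size $d$. If $d=2$ or $|X|\le r+d$, then $|H|\ge\tau(r,d)$.*

*Proof.* Let $d=2$. Two disjoint cliques of nearly equal size show that $\tau(r,2)\le\lfloor(r+1)^2/4\rfloor$. We prove by induction on $r$ that $|H|\ge\lfloor(r+1)^2/4\rfloor$, the cases $r=-1$ and $r=0$ being trivial.

Among the sets of size at most 2 that are not in $H$, choose $B$ with the largest value of $\varphi$. For each of $r$ points $y$ given by (E2), condition (E1) gives a set $B'\subseteq B\cup\{y\}$ with $|B'|\le 2$ and $\varphi(B')>\varphi(B)$. Then $B'\in H$ and $B'\not\subseteq B$, so $B'$ consists of $y$ and a point of $B$. Thus at least $r$ members of $H$ meet $B$. The other members have the $(r-2)$-exchange property on $X\setminus B$. Hence

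$$|H|\ge r+\lfloor(r-1)^2/4\rfloor=\lfloor(r+1)^2/4\rfloor .$$

Now let $d$ be arbitrary and $|X|=r+d$. Given a $(d+1)$-set $U$, take $B$ as in (E1). Any $y$ with $\varphi(B\cup\{y\})>\varphi(B)$ lies outside $U$, and only $r-1$ points lie outside $U$. So $B\in H$, and $H$ is a Turán system.

Finally, let $|X|<r+d$. Applying (E2) to a set of size $\min(|X|,d-1)$ shows that $|X|=r+d-1$. Then (E2) forces every $d$-subset of $X$ into $H$. These sets form a Turán system on $X$ together with one new point, so again $|H|\ge\tau(r,d)$. ∎

*Proof of Theorem 2.* For a set $S$ contained in some member of $V$, let $\operatorname{cl}(S)\in V$ be the intersection of all members containing $S$. Let $W\subseteq V$ be $k/n$-separated, and for $v\in W$ put

$$H_v=\{A\subseteq v:\ |A|\le d,\ |v\setmin\operatorname{cl}(A)|<r\}.$$

These families are pairwise disjoint. Indeed, if $A\in H_u\cap H_v$, then $\operatorname{cl}(A)\subseteq u\cap v$. So $u$ and $v$ differ on at most $2r-2<k$ indices, and $u=v$.

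We check that $H_v$ has the $r$-exchange property on $X=v$, with $\varphi(S)=|\operatorname{cl}(S)|$. For (E2), use the points of $v\setminus\operatorname{cl}(B)$. Condition (E1) is a standard fact about intersection-closed classes [HSW90]. If it failed for $U$, then $|U|=d+1$ and $x\notin\operatorname{cl}(U\setminus\{x\})$ for all $x\in U$. We would then have $\operatorname{cl}(A)\cap U=A$ for all $A\subseteq U$, and $U$ would be shattered.

Summing the inequality of Lemma 2 over $v\in W$ gives the first bound. The second follows from $\binom nj/\binom{r+d}{j}\le(n/r)^j\le(2/\varepsilon)^j$ and $\binom{d+1}{j}\le(d+1)\binom dj$, both valid for $j\le d$. ∎

Theorem 3 cannot be deduced by closing $V$ under intersection, since that may increase the VC dimension. Instead we combine two closure operations. A *sunflower with kernel $K$* is a family of sets any two of which intersect in exactly $K$. We use the following theorem of Füredi.

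**LEMMA 4** [Für83]. *For all $w$ and $s$ there is a $c>0$ with the following property. Every finite family $F$ of sets of a common size between $1$ and $w$ has a subfamily $F^*$, with $|F^*|\ge c|F|$, such that for each $v\in F^*$ the family $\{u\cap v:u\in F^*,\ u\ne v\}$ is intersection-closed, and each of its sets is the kernel of a sunflower consisting of $s$ members of $F^*$.*

*Proof of Theorem 3.* We may assume that $V$ itself is $k/n$-separated. Discarding at most one vector, we may also assume that $\emptyset\notin V$. Fix $\eta>0$.

While at least $\eta n^d$ members of $V$ remain, apply Lemma 4 with $s=d+2$ to the remaining members of the most frequent weight, and remove the resulting subfamily. Call the removed subfamilies *parts*, and let $V'$ be their union. Each part has at least $c\eta n^d/w$ members. By the Sauer/VC lemma, the number $m$ of parts is bounded independently of $n$.

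For $v\in V'$ and $S\subseteq v$, we make three definitions.

- $\operatorname{cl}(S)$ is the intersection of the members of $V'$ that contain $S$.
- $K_v(S)$ is the intersection of the members of the part of $v$ that contain $S$.
- $v$ *owns* $S$ if no other member of its part contains $S$.

If $v$ owns $S$, then $K_v(S)=v$. If not, Lemma 4 shows that $K_v(S)=u\cap v$ for another member $u$ of the same part. Since $u$ and $v$ have equal weights and differ on at least $k$ indices,

$$|v\setminus K_v(S)|\ge r\quad\text{if $v$ does not own $S$.} \tag{5}$$

In this case $K_v(S)$ is also the kernel of a sunflower with $d+2$ members. Given any $d+1$ indices, one of these members contains none of them outside the kernel. So in both cases,

$$K_v(S)\cap U\in\{u\cap U:u\in V\}\quad\text{for every $(d+1)$-set $U$.} \tag{6}$$

Call a $d$-set $T$ *degenerate* if there are $x\in T$ and $u\in V'$ with $T\subseteq u$ and $x\in K_u(T\setminus\{x\})$. The set $K_u(T\setminus\{x\})$ has at most $w$ elements, and it depends only on $T\setminus\{x\}$ and the part of $u$. Hence at most $mw\binom n{d-1}$ sets are degenerate.

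Call $v\in V'$ *good* if it owns no degenerate set and no set of size less than $d$. Each set has at most $m$ owners, so all but $O(n^{d-1})$ members of $V'$ are good.

For good $v$, let $H_v$ consist of the $d$-sets $A$ that are owned by $v$ and satisfy $|v\setminus\operatorname{cl}(A)|<r$. As in the proof of Theorem 2, these families are pairwise disjoint. We claim that $H_v$ has the $r$-exchange property on $X=v$, with

$$\varphi(S)=\begin{cases}|K_v(S)|&\text{if $v$ does not own $S$,}\\ w+|\operatorname{cl}(S)|&\text{if $v$ owns $S$.}\end{cases}$$

Values of the first kind are less than $w$, and ownership passes to supersets within $v$. So $\varphi$ is nondecreasing.

To verify (E2), let $|B|\le d$ and $B\notin H_v$. If $v$ does not own $B$, use the points of $v\setminus K_v(B)$ and apply (5). If $v$ owns $B$, then $|B|=d$ because $v$ is good. Thus $v\setminus\operatorname{cl}(B)$ has at least $r$ points, and we use these.

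Suppose that (E1) fails. Then there is a $(d+1)$-set $U\subseteq v$ with $\varphi(U\setminus\{x\})<\varphi(U)$ for all $x\in U$. Let $I$ be the set of $x\in U$ such that $v$ owns $U\setminus\{x\}$. We have the following two facts.

(a) If $x\in U\setminus I$, then $x\notin K_v(U\setminus\{x\})$. Otherwise $U$ and $U\setminus\{x\}$ would lie in the same members of the part of $v$. Neither would be owned by $v$, and they would have the same value of $\varphi$.

(b) If $x\in I$, then $\operatorname{cl}(U\setminus\{x\})\ne\operatorname{cl}(U)$, since $v$ owns both sets. So there is a $u_x\in V'$ with $u_x\cap U=U\setminus\{x\}$.

Let $A$ be any subset of $U$. If $I\subseteq A$, then (a) applies to every point of $U\setminus A$, and therefore $K_v(A)\cap U=A$. Otherwise choose $x\in I\setminus A$ and put $T=U\setminus\{x\}$. The good vector $v$ owns $T$, so $T$ is not degenerate. For each $y\in T\setminus A$ we thus have

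$$y\notin K_{u_x}(T\setminus\{y\})\supseteq K_{u_x}(A).$$

Also $x\notin u_x\supseteq K_{u_x}(A)$. Hence $K_{u_x}(A)\cap U=A$.

In either case (6) shows that some member of $V$ meets $U$ in exactly $A$. So $V$ shatters $U$, a contradiction. This proves the claim.

Lemma 2 now gives $|H_v|\ge\binom{r+d}{d}/(d+1)$ for every good $v$. Since these families of $d$-sets are disjoint,

$$|V|\le(d+1)\binom nd\Big/\binom{r+d}{d}+O(n^{d-1})+\eta n^d .$$

Letting $n\to\infty$ and then $\eta\to0$ proves (4). If $d=2$ or $w\le r+d$, use Lemma 3 in place of Lemma 2. ∎

Corollary 2 follows from Theorems 1, 2 and 3, because its hypothesis gives $\tau(r,d)=\binom{r+d}{d}/(d+1)$.

## 3. REMARKS

### 3.1. *Sets That Meet the Sauer/VC Bound*

A set $V$ of VC dimension $d$ is called *maximum* if $|V|=\sum_{j\le d}\binom nj$. For $n>d\ge1$ the following facts are standard [GW94, FW95]. Every vector of $V$ has a neighbor in $V$ at Hamming distance one. Deleting an index gives a maximum set of dimension $d$, and the shortened vectors that have two extensions in $V$ form a maximum set of dimension $d-1$.

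It follows that, for $n\ge s+d$, the Hamming ball of radius $s$ about any $v\in V$ contains at least $\binom{s+d}{d}$ members of $V$. This is trivial if $s=0$ or $d=0$. Otherwise delete an index $x$ at which $v$ has a neighbor, and use induction. There are at least $\binom{s+d-1}{d-1}$ shortened vectors with two extensions within distance $s$ of the shortened $v$. Extend each of them so as to agree with $v$ at $x$. There are also at least $\binom{s+d-1}{d}$ shortened vectors within distance $s-1$. Extend each of these to a member of $V$, disagreeing with $v$ at $x$ when there is a choice. All the resulting vectors are distinct and lie in the ball.

Taking $s=r-1$, we find that a maximum set with $n\ge r+d-1$ satisfies

$$\mathcal M(k/n,V)\le\sum_{j\le d}\binom nj\Big/\binom{r+d-1}{d}.$$

This is the volume bound that matches (2). The packings in Corollary 2 exceed it by the factor $r(d+1)/(r+d)$, asymptotically in $n$. For $r\ge d$ and large $n$, (3) shows that a maximum set of dimension $d$ can contain only an $O(1/d)$ fraction of the packing constructed in Theorem 1. So the largest sets of a given VC dimension do not contain the largest error correcting codes.

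### 3.2. *Packing Numbers under an Arbitrary Distribution*

Haussler extended (1) to $L_1(P)$ packing numbers, both for classes of sets with VC dimension $d$ and for classes of $[0,1]$-valued functions with pseudodimension $d$. Corollary 1 gives a lower bound in both settings, with $P$ uniform on the indices.

Theorem 2 extends by the sampling argument of [Hau95, Section 3.2]. Let $\mathcal C$ be an intersection-closed class of measurable sets with VC dimension $d$, and take finitely many members whose pairwise symmetric differences have $P$-measure greater than $\varepsilon$. By the law of large numbers they are $\varepsilon$-separated on some finite sample. The restriction of $\mathcal C$ to this sample is intersection-closed and has VC dimension at most $d$. Hence there are at most $(d+1)(1+2/\varepsilon)^d$ of them. By Corollary 1, this is best possible within a factor of 7 for each $d$ and all sufficiently small $\varepsilon$.

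### 3.3. *The Remaining Gap*

Two questions are left open. The first is whether Lemma 3 holds for all $d$ and all $X$. If so, Theorem 1 is asymptotically exact for intersection-closed sets and for sets of bounded weight, for every $d$ and $k$.

The second is whether (4) holds with no bound on the weights. Corollary 2 shows that such an inequality would be sharp, including its factor $d+1$, for every $k$ and infinitely many $d$.
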